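\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\bf Sharp Comparisons With Independence}\\[1ex]
{\Large\bf for the Distribution of Discoveries}\\[1ex]
{\Large\bf Under Positive Regression Dependence}\\[3ex]
Claude. Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

We compare the distribution of the outcome of the Benjamini-Hochberg (BH) procedure under positive regression dependence with its distribution under independence, for any finite number of tests.
When the p-values have concave marginal distribution functions, possibly all different, independence maximizes the probability of at least one discovery.
More generally, among such models with $m$ p-values equal to zero, independence always maximizes the mean of a nondecreasing function $u$ of the number of discoveries if and only if $k\,u(k)$ is concave for $k\geq m$.
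When the null p-values are uniform and the others have arbitrary marginals, the mean of every nondecreasing concave function of the false discovery proportion is largest when the nulls are independent and the other p-values are zero.
This extends the theorem of Benjamini and Yekutieli from the mean to the distribution.
We also give a comparison for a common marginal distribution, and the exact worst-case false discovery rate for critical values $t_k$ with $t_k/k$ nonincreasing.
These results follow from an optional stopping theorem for submodular functions of dependent p-values.

\bigskip
\noindent{\bf Keywords:} Borel-Tanner distribution; false discovery proportion; increasing concave order; power; Simes inequality; submodular function

\section{Introduction}

A study that screens thousands of markers is judged by how many it declares significant and by how many of these are wrong.
The distributions of both numbers can be computed when the p-values are independent, but p-values seldom are.
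In this work we ask which features of the independent calculation remain valid as bounds under positive dependence.

Let $p=(p_1,\ldots,p_n)$ be p-values with marginal distribution functions $\Psi_1,\ldots,\Psi_n$.
Fix critical values $0=t_0<t_1\leq\cdots\leq t_n<t_{n+1}=1$ and let $N_k$ count the $p_i\leq t_k$.
The step-up and step-down rules make
\begin{equation}\label{rules.eq}
R=\max\{k\leq n: N_k\geq k\},\qquad
D=\max\{k\leq n: N_l\geq l \mbox{ for all } l\leq k\}
\end{equation}
discoveries, respectively.
The BH procedure of Benjamini and Hochberg (1995) is the step-up rule with the {\it linear} critical values $t_k=k\alpha/n$ for $k\leq n$, where $0<\alpha<1$.
In that case $R\geq1$ is the rejection event of the test of Simes (1986).
A star, as in $R^*$, marks a quantity computed from {\it independent} p-values with the same marginals.

Exact distributions under independence appear in Finner and Roters (2002) and Roquain and Villers (2011).
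Yu and Zelterman (2018) fit a concave marginal distribution to cancer data and use it to describe $D$ for linear critical values.
In a copula model and a latent variable model they find numerically that dependence raises the point mass at zero, as well as the mean and the variance of the number of discoveries.
Owen (2005) describes the effect on the variance.
Yu and Zelterman conclude that even weak correlation lowers power, defined as the probability of at least one discovery.
For their step-down rule this event involves only the smallest p-value, so product inequalities of the type of \v{S}id\'ak (1967) apply.
For the BH procedure it involves all of the order statistics.

The classical results under positive dependence concern the null hypotheses.
Sarkar (1998) proves the Simes inequality, and Benjamini and Yekutieli (2001) bound the false discovery rate (FDR), which is the mean of the false discovery proportion (FDP).
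The general form of Sarkar's inequality requires $\Psi_i(t_k)/k$ to be nondecreasing (Sarkar, 2008).
Under a concave alternative and linear critical values, this ratio goes the other way.

The closest earlier result is Theorem~2 of the preprint arXiv:2612.40193 (2026).
It shows that independent uniforms maximize $\Pr[R\geq1]$ among positively regression dependent null p-values when $t_k/k$ is nonincreasing.
We claim no novelty for that inequality.
It corresponds to the choice $\phi(x)=\one\{x>0\}$ in our Theorem~\ref{common.thm}, and it also yields the same case of Theorem~\ref{fdp.thm}.
Ramdas (2026, Lemma~3.1) gives a related comparison with independence for capped sums of scores.
We go past these results in three ways.
We compare distributions and not only the probability of one event.
We allow a different alternative for every hypothesis, a setting in which the ratio condition turns out to be insufficient.
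We also identify exactly which monotone criteria admit a comparison.

Section~\ref{stop.section} states the optional stopping theorem on which the rest depends.
Section~\ref{count.section} treats the number of discoveries and Section~\ref{fdp.section} treats the FDP.
Section~\ref{examples.section} gives models that satisfy the assumptions and examples that show their limits.
Section~\ref{power.section} draws the consequences for planning a study.
The main proofs are in Appendixes A to D.

\section{Optional Stopping for Dependent P-values}
\label{stop.section}

Monotonicity of a function of $p$ is always meant in each coordinate, and all functions are measurable.
We say $p$ is {\it positively regression dependent} (PRD) on $I\subseteq\{1,\ldots,n\}$ if, for every $i\in I$ and every bounded nondecreasing $H$,
\begin{equation}\label{prd.eq}
\E[\,H(p)\mid p_i\leq t\,]\quad\mbox{is nondecreasing in } t
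\end{equation}
wherever it is defined.
When $I$ is not mentioned it contains all indices.
This is the lower-tail form of the condition of Benjamini and Yekutieli (2001), and is implied by theirs (Blanchard and Roquain, 2008).

Let
$$
S_k=\{i\in I: p_i\leq t_k\},\qquad \rho_{ik}=\Psi_i(t_k)/\Psi_i(t_{k+1}),\qquad k=0,\ldots,n,
$$
with $0/0=0$ and $S_{n+1}=I$.
For a function $f$ on the subsets of $I$, let $T_kf(S)=\E f(S')$, where $S'$ retains each $i\in S$ independently with probability $\rho_{ik}$.
Under independence, $S^*_{n+1},S^*_n,\ldots,S^*_0$ is a Markov chain with these thinning operators as its transitions.
This is the structure behind the reverse martingale of Storey, Taylor, and Siegmund (2004).
Under dependence the Markov property is lost.

Write $S+i$ for $S\cup\{i\}$.
The function $f$ is {\it submodular} if
$$
\Delta_{ij}f(S)=f(S+i+j)-f(S+i)-f(S+j)+f(S)\leq0
$$
for all distinct $i,j\notin S$.
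A concave function of $|S|$ is an example.

\begin{theorem}\label{stop.thm}
Let $p$ be PRD on $I$.
Let $f_0,\ldots,f_n$ be nondecreasing submodular functions on the subsets of $I$ with $T_kf_k\leq f_{k+1}$ for $0\leq k<n$.
Then every nonincreasing function $\tau=\tau(p)$ with values in $\{0,\ldots,n\}$ satisfies
\begin{equation}\label{stop.eq}
\E f_\tau(S_\tau)\;\leq\;\E f_n(S_n)\;\leq\;\E f_n(S_n^*).
\end{equation}
\end{theorem}

The hypothesis says that $f_k(S_k^*)$ is a reverse supermartingale under independence.
The conclusion holds for the dependent p-values, and $\tau$ need not be a stopping time.
Additive $f_k$ give the linear inequality of Blanchard and Roquain (2008) that underlies FDR control.
Nonlinear $f_k$ let us reach distributions.
The proof is in Appendix~A.

\section{Distribution of the Number of Discoveries}
\label{count.section}

\subsection{A different alternative for each hypothesis}

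The distribution function of a p-value is linear under the null hypothesis, and is concave under the alternative for a continuous test statistic with monotone likelihood ratio.
We assume concavity on $[0,\alpha]$ only, and allow an atom at zero.
A p-value that is identically zero represents an overwhelming effect, such as a positive control.

\begin{theorem}\label{count.thm}
Use the linear critical values.
Let $0\leq m\leq n$ and let $u$ be nondecreasing on $\{m,\ldots,n\}$.
The following are equivalent.
\begin{enumerate}
\item[(a)] $\E\,u(R)\leq\E\,u(R^*)$ for every PRD vector $p$ whose marginals are all concave on $[0,\alpha]$ and which has at least $m$ coordinates identically zero.
\item[(b)] The sequence $k\,u(k)$, $\,m\leq k\leq n$, is concave.
\end{enumerate}
\end{theorem}

The choice $m=0$ and $u(k)=\one\{k\geq1\}$ satisfies (b).

\begin{corollary}\label{power.cor}
If $p$ is PRD and every $\Psi_i$ is concave on $[0,\alpha]$, then the BH procedure satisfies
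\begin{equation}\label{power.eq}
\Pr[\,R\geq1\,]\;\leq\;\Pr[\,R^*\geq1\,].
\end{equation}
The inequality is strict if, in addition, every $\Psi_i$ is strictly increasing on $[0,\alpha]$, $\Psi_1$ is strictly concave there, and
$\Pr[p_1\leq\alpha,\,p_2\leq\alpha]>\Psi_1(\alpha)\Psi_2(\alpha)$.
\end{corollary}

For uniform marginals (\ref{power.eq}) is the Simes inequality.
For marginals that are constant on $[0,\alpha]$ it is the \v{S}id\'ak product inequality.
In between, it covers every mixture of true nulls and concave alternatives.

When $m=0$, condition (b) forces $u$ to be constant on $k\geq1$.
Up to location and scale, power is therefore the {\it only} nondecreasing criterion for which independence is always best.
One sure discovery changes this.
For $m\geq1$, condition (b) holds for $u(k)=-h(1/k)$ whenever $h$ is nondecreasing and convex, so $1/R$ exceeds $1/R^*$ in the increasing convex order.
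In particular, dependence can only increase the expected relative shortfall from any target $r>0$:
\begin{equation}\label{short.eq}
\E\,(r/R-1)_+\;\geq\;\E\,(r/R^*-1)_+ .
\end{equation}
Without a sure discovery, (\ref{short.eq}) still applies to the count $R_i$ obtained by replacing $p_i$ with zero.
This count sets the threshold faced by hypothesis $i$, which is rejected exactly when $p_i\leq t_{R_i}$.

These inequalities reverse under negative dependence, as the Simes inequality does (Block, Savits, and Wang, 2008).
Call $p$ {\it negatively regression dependent} if the expectation in (\ref{prd.eq}) is nonincreasing in $t$ for every $i$ and every bounded nondecreasing $H$ that does not involve $p_i$.

\begin{corollary}\label{neg.cor}
If (b) holds and PRD is replaced in (a) by negative regression dependence, then $\E\,u(R)\geq\E\,u(R^*)$.
\end{corollary}

Theorem~\ref{count.thm} and both corollaries are proved in Appendix~B.

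\subsection{A common marginal distribution}

When the marginals agree, there is a comparison of distributions that needs no sure discovery.
Its scale depends on the marginal.
Suppose $\Psi_i=\Psi$ for all $i$ and $\Psi(t_1)>0$.
Define
$$
M=R/\Psi(t_R),
$$
with $M=0$ when $R=0$.
For the BH procedure, $\alpha M/n=t_R/\Psi(t_R)$ when $R\geq1$.
In a mixture model with null fraction $\pi_0$, the quantity $\pi_0\alpha M/n$ is thus the Bayesian false discovery rate at the selected threshold.

\begin{theorem}\label{common.thm}
Let $p$ be PRD with common marginal $\Psi$, and let $\Psi(t_k)/k$ be positive and nonincreasing for $1\leq k\leq n$.
Then
\begin{equation}\label{common.eq}
\E\,\phi(M)\;\leq\;\E\,\phi(M^*)
\end{equation}
for every nondecreasing concave $\phi$ on $[0,\infty)$.

Conversely, suppose $0<\Psi<1$ on $(0,1)$.
If (\ref{common.eq}) holds for the BH procedure for all $n$, $\alpha$, all such $\phi$, and all PRD vectors with marginal $\Psi$, then $\Psi(t)/t$ is nonincreasing on $(0,1)$.
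\end{theorem}

As an example, take the BH procedure and $\Psi(t)=t^\gamma$ with $0<\gamma<1$.
Then $R^{1-\gamma}$ is largest under independence, in the increasing concave order.

\subsection{The step-down rule and the Borel-Tanner distribution}

Applying Theorem~\ref{common.thm} to $1-p$ describes the step-down count under the global null hypothesis.
Yu and Zelterman (2018) give the distribution of $D^*$ and its Borel-Tanner limit
\begin{equation}\label{borel.eq}
\Pr[\,D^*_\infty=k\,]=(k+1)^{k-1}\alpha^k e^{-(k+1)\alpha}/k!\,,\qquad k=0,1,\ldots
\end{equation}
Both distributions are extreme cases.

\begin{corollary}\label{borel.cor}
Use the linear critical values with $\alpha<n/(n+1)$.
Suppose every $p_i$ is uniform and $1-p$ is PRD, and put
$$
Z=\frac{(1-\alpha)D-\alpha}{1-\alpha(D+1)/n}\,.
$$
Then $\E\,h(Z)\geq\E\,h(Z^*)$ for every nondecreasing convex $h$.
If $\alpha$ is fixed, $n\to\infty$, and $D$ is uniformly integrable and converges in distribution to $D_\infty$, then $\E\,h(D_\infty)\geq\E\,h(D^*_\infty)$ for every such $h$.
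\end{corollary}

Theorem~\ref{common.thm} and Corollary~\ref{borel.cor} are proved in Appendix~C.

\section{Distribution of the False Discovery Proportion}
\label{fdp.section}

In this section $I$ is the set of true null hypotheses, with $n_0=|I|\geq1$.
We assume the null p-values are uniform and $p$ is PRD on $I$.
Nothing is assumed about the marginals of the other p-values.

A {\it monotone rule} is a nonincreasing function $\tau(p)\in\{0,\ldots,n\}$ with $N_\tau=\tau$.
It rejects the hypotheses with $p_i\leq t_\tau$, so that $\FDP=|S_\tau|/\tau$, with $0/0=0$.
Both rules in (\ref{rules.eq}) are monotone.
Let $\FDP^\circ$ be the FDP of the BH procedure in the {\it Dirac-uniform} model, where the $n_0$ null p-values are independent and the other $n-n_0$ are zero.

\begin{theorem}\label{fdp.thm}
Let the null p-values be uniform and let $p$ be PRD on $I$.
Every monotone rule with the linear critical values satisfies
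\begin{equation}\label{fdp.eq}
\E\,\phi(\FDP)\;\leq\;\E\,\phi(\FDP^\circ)
\end{equation}
for every nondecreasing concave $\phi$ on $[0,1]$.
Conversely, if a continuous $\phi$ satisfies (\ref{fdp.eq}) for the BH procedure for all $n$, $n_0$, $\alpha$, and all such $p$, then $\phi$ is concave.
\end{theorem}

The Dirac-uniform model satisfies the assumptions, so one distribution attains the bound for all $\phi$ at once.
The choice $\phi(x)=x$ is the theorem of Benjamini and Yekutieli (2001), because $\E\,\FDP^\circ=n_0\alpha/n$.
The choice $\phi(x)=\min(x,c)$ with $c>0$ gives
$$
\Pr[\,\FDP\geq c\,]\;\leq\;\E\min(\FDP^\circ/c,\,1),
$$
which is never worse than the Markov bound $n_0\alpha/(nc)$.
If the FDR equals $n_0\alpha/n$, then (\ref{fdp.eq}) says the FDP exceeds $\FDP^\circ$ in the convex order.
So among these models, one that spends the whole error budget has an FDP at least as variable as $\FDP^\circ$.
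Roquain and Villers (2011) study the extremes of this variance under independence.

For general critical values, the known bound under PRD is ${\rm FDR}\leq n_0\max_k t_k/k$ (Guo and Rao, 2008; Heesen and Janssen, 2015, Proposition~4.1).
When $t_k/k$ is nonincreasing we can replace it with the exact worst case.

\begin{theorem}\label{fdr.thm}
Let the null p-values be uniform, let $p$ be PRD on $I$, and let $t_k/k$ be nonincreasing for $1\leq k\leq n$.
Every monotone rule satisfies
\begin{equation}\label{fdr.eq}
{\rm FDR}\;\leq\;\Pr[\,U_{(k)}\leq t_k\mbox{ for some }k\leq n_0\,],
\end{equation}
where $U_{(1)}\leq\cdots\leq U_{(n_0)}$ are the order statistics of $n_0$ independent uniforms.
The step-up rule attains the bound when the nulls are independent and the other p-values equal one.
\end{theorem}

Critical values of this shape that are calibrated under the independent global null therefore control the FDR under PRD, whatever the alternatives.
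For example, the capped values $t_k=c\min(k,K)$, with an integer $K\leq n$, have worst-case FDR equal to $\E\min\{\Bin(n_0,Kc)/K,\,1\}$ by the identity (\ref{ballot.eq}) below.
Appendix~D proves both theorems.

\section{Examples}
\label{examples.section}

\subsection{Models with positive regression dependence}

One-sided p-values from normal statistics with nonnegative correlations are PRD (Benjamini and Yekutieli, 2001), and by symmetry so is $1-p$.

A second class uses a real latent variable $W$.
Suppose the $p_i$ are independent given $W=w$, with distribution functions satisfying
\begin{equation}\label{latent.eq}
\Psi_i(s\mid w')\,\Psi_i(t\mid w)\;\leq\;\Psi_i(s\mid w)\,\Psi_i(t\mid w')
\qquad (s<t,\;w<w').
\end{equation}
Taking $t=1$ shows each $p_j$ is stochastically nondecreasing in $w$.
The law of $p_i$ given $W=w$ and $p_i\leq t$ is stochastically nondecreasing in both $w$ and $t$.
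The law of $W$ given $p_i\leq t$ increases with $t$ in likelihood ratio order.
Together these three facts give (\ref{prd.eq}).

The Gumbel copula of Yu and Zelterman (2018) has this form, with $W$ positive stable and
$\Psi(t\mid w)=\exp[-w\{-\log\Psi(t)\}^\gamma]$.
So does the latent model in their power calculation.
Its two conditional distribution functions are $t+(1\pm z)\{\Psi(t)-t\}$, and their ratio is monotone because $\Psi(t)/t$ is.

We will also use the {\it all-or-none} law at level $c$.
With probability $\Psi(c)$, the p-values are drawn independently from $\Psi$ conditioned on $[0,c]$.
Otherwise they are drawn independently from $\Psi$ conditioned on $(c,1]$.
This law has marginal $\Psi$ and satisfies (\ref{latent.eq}).

\subsection{Limits of the comparison}

All three examples here use the linear critical values.

First, when the marginals differ, concavity in Corollary~\ref{power.cor} cannot be weakened to $\Psi_i(t)/t$ nonincreasing.
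Take $n=3$.
Let $(p_2,p_3)$ have uniform marginals and the all-or-none law at level $\alpha$.
Let $p_1$ be independent of them, with $\Psi_1$ interpolating linearly the values $0,\,2/3,\,2/3,\,1$ at $t_0,\,t_1,\,t_2,\,t_3$.
Then $\Psi_1(t)/t$ is nonincreasing.
Given that none, one, or both of $p_2,p_3$ lie below $\alpha$, the probability of $R\geq1$ is $2/3$, $7/9$, or $1$.
Dependence therefore {\it raises} the power by
$$
\alpha(1-\alpha)\,(1-14/9+2/3)=\alpha(1-\alpha)/9 .
$$

Second, a latent variable model with concave components is not enough without a condition such as (\ref{latent.eq}).
For two independent p-values from $\Psi$, the power is $2a-a^2+b^2$, where $a=\Psi(\alpha/2)$ and $b=\Psi(\alpha)-a$.
A latent variable that moves $b$ and leaves $a$ fixed raises the power by the variance of $b$.

Third, the larger mean seen by Yu and Zelterman (2018) is not a general consequence of PRD.
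Two identical uniform p-values have $\E D=\alpha$, while $\E D^*=\alpha+\alpha^2/2$.
The change of scale in Corollary~\ref{borel.cor} cannot simply be dropped.

\section{Consequences for Planning a Study}
\label{power.section}

A power calculation from pilot data usually makes two simplifications.
It treats the p-values as independent, and it gives all of them the average marginal $\overline\Psi=n^{-1}\sum_i\Psi_i$.

Corollary~\ref{power.cor} shows the first simplification is optimistic for PRD p-values with concave marginals.
Consider one-sided tests based on normal statistics with unit variances, means $\mu_i\geq0$, and nonnegative correlations.
Each $\Psi_i$ is strictly increasing and concave, and is strictly concave when $\mu_i>0$.
So the power of the BH procedure is strictly below its independent value as soon as one non-null statistic is positively correlated with any other statistic.
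A sample size computed from these marginals under independence is a lower bound on the size needed.

The loss can be large.
With a common marginal, the all-or-none law at level $\alpha$ has power $\Psi(\alpha)$ for every $n$.
The independent power is at least $1-\{1-\Psi(\alpha/n)\}^n$, which tends to one if $\Psi(t)/t\to\infty$ as $t\to0$.

The second simplification errs in the other direction when the alternatives are ordered, as normal shifts are.
The next result is in the spirit of Hoeffding (1956).

\begin{corollary}\label{mix.cor}
Let $\Psi_1,\ldots,\Psi_n$ be concave on $[0,1]$, with each $\Psi_i/\Psi_{i+1}$ nonincreasing on $(0,1]$.
The power $\Pr[R^*\geq1]$ of the BH procedure is at least its value for $n$ independent p-values from $\overline\Psi$.
\end{corollary}

To prove this, start from independent p-values and exchange coordinates $i$ and $i+1$ with probability $1/2$.
This leaves $R$ unchanged and gives both coordinates the marginal $(\Psi_i+\Psi_{i+1})/2$.
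Given that one of the pair is at most $t$, the other has law $\Psi_{i+1}$ with probability $\Psi_i(t)/\{\Psi_i(t)+\Psi_{i+1}(t)\}$, and law $\Psi_i$ otherwise.
This probability is nonincreasing in $t$ and $\Psi_i\geq\Psi_{i+1}$, so the new vector is negatively regression dependent.
By Corollary~\ref{neg.cor}, replacing two adjacent marginals by their average cannot raise the independent power.
The replacement preserves concavity and the ordering of the ratios.
One sweep through $i=1,\ldots,n-1$ multiplies the vector of marginals by an irreducible doubly stochastic matrix with positive diagonal.
Repeated sweeps therefore send every marginal to $\overline\Psi$.
The power is a polynomial in the values $\Psi_i(t_k)$, so the inequality passes to the limit.

Our results do not cover two-sided normal tests with general correlations, which need not be PRD.
They also compare each model only with independence, and do not say that power falls steadily as correlation grows.

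\section*{References}
\begin{description}

\item arXiv:2612.40193 (2026). A sharp crossing inequality for ordered p-values and the boundary FDR of the support line. Preprint.

\item Benjamini Y, and Hochberg Y (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. {\it Journal of the Royal Statistical Society} B {\bf 57}: 289--300.

\item Benjamini Y, and Yekutieli D (2001). The control of the false discovery rate in multiple testing under dependency. {\it Annals of Statistics} {\bf 29}: 1165--88.

\item Blanchard G, and Roquain E (2008). Two simple sufficient conditions for FDR control. {\it Electronic Journal of Statistics} {\bf 2}: 963--92.

\item Block HW, Savits TH, and Wang J (2008). Negative dependence and the Simes inequality. {\it Journal of Statistical Planning and Inference} {\bf 138}: 4107--10.

\item Calinescu G, Chekuri C, P\'al M, and Vondr\'ak J (2011). Maximizing a monotone submodular function subject to a matroid constraint. {\it SIAM Journal on Computing} {\bf 40}: 1740--66.

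\item Finner H, and Roters M (2002). Multiple hypotheses testing and expected number of type I errors. {\it Annals of Statistics} {\bf 30}: 220--38.

\item Fortuin CM, Kasteleyn PW, and Ginibre J (1971). Correlation inequalities on some partially ordered sets. {\it Communications in Mathematical Physics} {\bf 22}: 89--103.

\item Guo W, and Rao MB (2008). On control of the false discovery rate under no assumption of dependency. {\it Journal of Statistical Planning and Inference} {\bf 138}: 3176--88.

\item Heesen P, and Janssen A (2015). Inequalities for the false discovery rate (FDR) under dependence. {\it Electronic Journal of Statistics} {\bf 9}: 679--716.

\item Hoeffding W (1956). On the distribution of the number of successes in independent trials. {\it Annals of Mathematical Statistics} {\bf 27}: 713--21.

\item Karlin S, and Rinott Y (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. {\it Journal of Multivariate Analysis} {\bf 10}: 467--98.

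\item Owen AB (2005). Variance of the number of false discoveries. {\it Journal of the Royal Statistical Society} B {\bf 67}: 411--26.

\item Ramdas A (2026). Anchored multiple testing: A transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.

\item Roquain E, and Villers F (2011). Exact calculations for false discovery proportion with application to least favorable configurations. {\it Annals of Statistics} {\bf 39}: 584--612.

\item Sarkar SK (1998). Some probability inequalities for ordered MTP$_2$ random variables: A proof of the Simes conjecture. {\it Annals of Statistics} {\bf 26}: 494--504.

\item Sarkar SK (2008). On the Simes inequality and its generalization. {\it IMS Collections} {\bf 1}: 231--42.

\item \v{S}id\'ak Z (1967). Rectangular confidence regions for the means of multivariate normal distributions. {\it Journal of the American Statistical Association} {\bf 62}: 626--33.

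\item Simes RJ (1986). An improved Bonferroni procedure for multiple tests of significance. {\it Biometrika} {\bf 73}: 751--4.

\item Storey JD, Taylor JE, and Siegmund D (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: A unified approach. {\it Journal of the Royal Statistical Society} B {\bf 66}: 187--205.

\item Yu C, and Zelterman D (2018). Distributions associated with simultaneous multiple hypothesis testing. arXiv:1802.09018.

\end{description}

\section*{Appendix A: Details of Section~\ref{stop.section}}

Let $f$ be nondecreasing and submodular, and let $J(p)$ be nonnegative, bounded, and nondecreasing.
We first show, for $0\leq k\leq n$,
\begin{equation}\label{step.eq}
\E\big[\{f(S_k)-T_kf(S_{k+1})\}\,J(p)\big]\leq0 .
\end{equation}

We use the multilinear extension of $f$, a standard device in submodular optimization (Calinescu {\it et al.}, 2011).
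For $z\in[0,1]^I$, let $F(z)$ be the mean of $f$ at a random set containing each $i$ independently with probability $z_i$.
The derivatives of $F$ are averages of differences of $f$.
Hence $\partial_iF$ is nonnegative, does not depend on $z_i$, and is nonincreasing in every other coordinate.

Put $a_i=\one\{p_i\leq t_k\}$ and $c_i=\rho_{ik}\one\{p_i\leq t_{k+1}\}$.
Then $f(S_k)=F(a)$ and $T_kf(S_{k+1})=F(c)$.
Integrating along the segment from $c$ to $a$ gives
$$
\{F(a)-F(c)\}\,J(p)=\sum_{i\in I}(a_i-c_i)H_i(p),
$$
where
$$
H_i(p)=J(p)\int_0^1\partial_iF\big(sa+(1-s)c\big)\,{\rm d}s .
$$
The vectors $a$ and $c$ are nonincreasing in $p$, so the integral is nonnegative and nondecreasing in $p$.
Thus $H_i$ is nondecreasing.
If $\Psi_i(t_k)=0$, then $a_i=c_i=0$ almost surely.
Otherwise
\begin{equation}\label{term.eq}
\E[(a_i-c_i)H_i]=\Psi_i(t_k)\,\big\{\E[H_i\mid p_i\leq t_k]-\E[H_i\mid p_i\leq t_{k+1}]\big\},
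\end{equation}
which is at most zero by (\ref{prd.eq}).
Summing over $i$ proves (\ref{step.eq}).

The case $k=n$, $J=1$ gives $\E f(S_n)\leq T_nf(I)=\E f(S_n^*)$ for every nondecreasing submodular $f$.
This is the second inequality in (\ref{stop.eq}).
For the first, write
\begin{eqnarray}
f_\tau(S_\tau)-f_n(S_n)&=&\sum_{k=0}^{n-1}\{f_k(S_k)-f_{k+1}(S_{k+1})\}\,\one\{\tau\leq k\}\nonumber\\
&\leq&\sum_{k=0}^{n-1}\{f_k(S_k)-T_kf_k(S_{k+1})\}\,\one\{\tau\leq k\}.\label{tele.eq}
\end{eqnarray}
Each $\one\{\tau\leq k\}$ is nondecreasing in $p$, so (\ref{step.eq}) applies to every term.
This proves Theorem~\ref{stop.thm}.

\section*{Appendix B: Unequal concave marginals}

\subsection*{B.1 Reduction to one second difference}

In this subsection the critical values and marginals are arbitrary.
Set aside $m$ p-values that are identically zero.
Let $I$ hold the remaining indices, omitting any with $\Psi_i(t_n)=0$.
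Then $N_k=m+|S_k|$ almost surely for $k\leq n$.
For nondecreasing $u$, define $v_k\equiv u(m)$ when $k\leq m$, and for $k>m$ put
\begin{equation}\label{value.eq}
v_k(S)=\begin{cases} u(k) & \mbox{if } m+|S|\geq k,\\ T_{k-1}v_{k-1}(S) & \mbox{if } m+|S|<k.\end{cases}
\end{equation}

For $k\geq m$, start the thinning chain from $S$ at level $k$ and run it downward to the first level $l$ at which it has at least $l-m$ elements.
Then $v_k(S)$ is the mean of $u(l)$.
This description and (\ref{value.eq}) give
$$
\E\,v_n(S_n^*)=\E\,u(R^*)\qquad\mbox{and}\qquad v_R(S_R)=u(R).
$$
By induction, $v_k$ is nondecreasing and is at most $u(k)$ for $k\geq m$.
Hence $T_kv_k\leq v_{k+1}$.
Theorem~\ref{stop.thm} with $\tau=R$ then gives $\E\,u(R)\leq\E\,u(R^*)$, provided every $v_k$ is submodular.

Suppose $k>m$ and $v_{k-1}$ is submodular.
If $m+|S|\geq k-1$, then $\Delta_{ij}v_k(S)=v_k(S)-u(k)\leq0$.
If $m+|S|\leq k-3$, then all four values come from the second line of (\ref{value.eq}), and
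\begin{equation}\label{inherit.eq}
\Delta_{ij}v_k(S)=\rho_{i,k-1}\,\rho_{j,k-1}\,\E\,\Delta_{ij}v_{k-1}(S')\leq0,
\end{equation}
where $S'$ is the thinning of $S$.
Only the case $m+|S|=k-2$ remains.

\subsection*{B.2 A midpoint inequality}

Place $k-2$ points in $[0,k]$ and let $N(l)$ count those at most $l$.
With $l$ ranging over $0,\ldots,k$, define
$$
A=\max\{l: N(l)\geq l\},\qquad B=\max\{l: N(l)\geq l-1\}.
$$
Then $A<B<k$.
We will use the following {\it insertion rule}: adding a point $x$ changes $A$ to $B$ if $x\leq B$, and leaves $A$ unchanged if $x>B$.
Indeed, one more point cannot make any level above $B$ qualify.
It makes level $B$ qualify if $x\leq B$, and otherwise it does not change $N$ at or below $B$.

\begin{lemma}\label{mid.lem}
If the $k-2$ points are independent and each has a concave distribution function on $[0,k]$, then
$\E[B\mid A]\geq(A+k)/2$.
\end{lemma}

We need two known facts.
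The first is the identity of Simes (1986): for $j\leq L$ independent uniforms on $(0,L]$,
\begin{equation}\label{ballot.eq}
\Pr[\,Y_{(i)}>i\mbox{ for all }i\leq j\,]=1-j/L .
\end{equation}
The second is the FKG inequality (Fortuin, Kasteleyn, and Ginibre, 1971; Karlin and Rinott, 1980).
If a density $q$ on $\mathbb{R}^d$ satisfies $q(y\vee y')\,q(y\wedge y')\geq q(y)\,q(y')$, then any two bounded nonincreasing functions have nonnegative covariance under $q$.
This applies to the uniform density on a set closed under coordinatewise maxima and minima.

To prove the lemma, fix $r$ with $\Pr[A=r]>0$, and put $L=k-r$ and $d=L-2$.
If $d=0$ then $B=r+1$ and there is equality, so let $d\geq1$.
The event $A=r$ occurs exactly when $r$ points lie in $[0,r]$ and the other $d$, after subtracting $r$ and sorting, form a vector in
$$
\Lambda=\{\,y:\;y_1\leq\cdots\leq y_d\leq L,\;\; y_j>j\mbox{ for all }j\,\}.
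$$
On this event $B-r$ equals
$$
\beta(y)=1+\max\{\,0\leq j\leq d:\;y_j\leq j+1\,\},
$$
where $y_0=0$.
The function $\beta$ is nonincreasing, and $\Lambda$ is closed under coordinatewise maxima and minima.

Let $\E_0$ refer to the uniform distribution on $\Lambda$.
Consider $d+1$ independent uniforms on $(0,L]$.
By the insertion rule, they satisfy the event in (\ref{ballot.eq}) exactly when the first $d$ satisfy it and the last exceeds $\beta$.
So (\ref{ballot.eq}) with $j=d+1$ and $j=d$ gives
$$
\frac1L=\frac2L\left(1-\frac{\E_0\beta}{L}\right),\qquad\mbox{that is,}\qquad \E_0\beta=L/2 .
$$

Return to the given points and condition also on which $r$ of them lie in $[0,r]$.
By concavity, the other $d$ points have nonincreasing densities $\psi_1,\ldots,\psi_d$ on $(0,k]$.
The conditional density of $y$ on $\Lambda$ is proportional to
$$
\omega(y)=\sum_\sigma\;\prod_{j=1}^d\psi_{\sigma(j)}(r+y_j),
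$$
where the sum is over permutations.
This function is nonincreasing, and is bounded because every $y_j>1$.
The FKG inequality shows that the conditional mean of $\beta$ is
$\E_0[\beta\omega]/\E_0\omega\geq\E_0\beta=L/2$.
This proves Lemma~\ref{mid.lem}.

\subsection*{B.3 Proof of Theorem~\ref{count.thm}}

Assume (b).
Take $S\subseteq I$ with $m+|S|=k-2$ and distinct $i,j\in I\setminus S$.
For $s\in I$, the function
$$
G_s(x)=\Psi_s(x\alpha/n)/\Psi_s(k\alpha/n),\qquad0\leq x\leq k,
$$
is a concave distribution function, so $G_s(x)\geq x/k$.
Its denominator is positive because $\Psi_s$ is concave and $\Psi_s(\alpha)>0$.
Place $m$ points at zero and an independent point from $G_s$ for each $s\in S$.
The indices in $S$ whose points are at most $l$, for $l=k,k-1,\ldots$, form the thinning chain started from $S$.
Therefore $A\geq m$ and $v_k(S)=\E\,u(A)$.
The insertion rule gives
\begin{equation}\label{insert.eq}
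v_k(S+i)-v_k(S)=\E\big[G_i(B)\{u(B)-u(A)\}\big]\;\geq\;\frac1k\,\E\big[B\{u(B)-u(A)\}\big].
\end{equation}

By (b), the sequence $l\{u(l)-u(A)\}$ is concave for $A\leq l\leq k$, and it vanishes at $l=A$.
It lies above its chord, so
$$
\frac Bk\,\{u(B)-u(A)\}\;\geq\;\frac{B-A}{k-A}\,\{u(k)-u(A)\}.
$$
Condition on $A$ and apply Lemma~\ref{mid.lem} to obtain
$$
v_k(S+i)-v_k(S)\;\geq\;\tfrac12\,\E\{u(k)-u(A)\}=\tfrac12\,\{v_k(S+i+j)-v_k(S)\}.
$$
Adding the same inequality for $j$ gives $\Delta_{ij}v_k(S)\leq0$.
With B.1, this proves (a).

Now assume (a) and fix $r$ with $m\leq r\leq n-2$.
Let $r$ p-values equal zero and $n-r-2$ equal one.
Give the remaining two uniform marginals and the all-or-none law at level $c=t_{r+2}$.
This vector satisfies the assumptions in (a).
Given that none, one, or both of the pair lie below $c$, the mean of $u(R)$ is
$$
u(r),\qquad\frac{(r+1)\,u(r+1)+u(r)}{r+2},\qquad u(r+2),
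$$
respectively.
Compared with independence, the probabilities of these three cases change by $c(1-c)$, $-2c(1-c)$, and $c(1-c)$.
Hence
$$
\E\,u(R)-\E\,u(R^*)=\frac{c(1-c)}{r+2}\,\big\{(r+2)\,u(r+2)-2(r+1)\,u(r+1)+r\,u(r)\big\}.
$$
The left side is at most zero for every $r$, which is (b).

\subsection*{B.4 Proofs of Corollaries~\ref{power.cor} and~\ref{neg.cor}}

Only strictness remains in Corollary~\ref{power.cor}.
Take $m=0$, $u(k)=\one\{k\geq1\}$, and $(i,j)=(1,2)$ in B.3.
Strict concavity and $0<B<k$ give $G_1(B)>B/k$.
Also $\Pr[A=0]>0$, because all the points fall in $(k-1,k]$ with positive probability.
So (\ref{insert.eq}) is strict, and $\Delta_{12}v_k(S)<0$ when $|S|=k-2$.
By (\ref{inherit.eq}) and induction on $k$, the same holds whenever $|S|\leq k-2$.

There is thus an $\epsilon>0$ with $\Delta_{12}v_n(S)\leq-\epsilon$ for every $S$ that contains neither 1 nor 2.
The function $v_n(S)+\epsilon\one\{1\in S,\,2\in S\}$ is still nondecreasing and submodular.
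Apply (\ref{step.eq}) to it with $k=n$ and $J=1$.
Together with the first inequality in (\ref{stop.eq}), this gives
$$
\Pr[R\geq1]\leq\E\,v_n(S_n)\leq\Pr[R^*\geq1]-\epsilon\,\big\{\Pr[p_1\leq\alpha,\,p_2\leq\alpha]-\Psi_1(\alpha)\Psi_2(\alpha)\big\}.
$$

For Corollary~\ref{neg.cor}, the $v_k$ depend only on the marginals and so remain submodular.
Repeat Appendix~A with $f_k=v_k$ and $\tau=R$.
For $k<n$, the event $R\leq k$ implies $m+|S_{k+1}|\leq k$, so (\ref{tele.eq}) is an equality.
This event is $\{N_l<l\mbox{ for }k<l\leq n\}$.
When $p_i\leq t_{k+1}$, it is unaffected by replacing $p_i$ with zero.
So in (\ref{term.eq}) we may replace $H_i$ by a nondecreasing function that does not involve $p_i$.
The same holds for $k=n$, where $J=1$.
Every term (\ref{term.eq}) is now nonnegative, and both inequalities in (\ref{stop.eq}) reverse.

\section*{Appendix C: A common marginal}

Let $0<b_1\leq b_2\leq\cdots$ be a finite sequence for which $x_k=k/b_k$ is nondecreasing, and put $x_0=0$.
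Let $\phi$ be nondecreasing and concave on $[0,\infty)$.
For integers $j\geq0$, define $g_1(j)=\phi(\min(j,1)/b_1)$ and
\begin{equation}\label{g.eq}
g_{k+1}(j)=\begin{cases}\phi(x_{k+1}) & \mbox{if } j\geq k+1,\\ \E\,g_k\big(\Bin(j,\,b_k/b_{k+1})\big) & \mbox{if } j\leq k.\end{cases}
\end{equation}
Then $g_k(|S|)$ is the function $v_k(S)$ of (\ref{value.eq}), on an index set of any size, with $m=0$, $u(k)=\phi(x_k)$, and $\rho_{ik}=b_k/b_{k+1}$.

\begin{lemma}\label{g.lem}
Each $g_k$ is nondecreasing and concave.
Also $g_k(j)\leq\phi(j/b_k)$, with equality at $j=0$ and $j=k$.
\end{lemma}

Monotonicity was shown in B.1.
The bound follows by induction from (\ref{g.eq}) and Jensen's inequality, and the two cases of equality are immediate.
The function $g_1$ is concave.
Suppose $g_k$ is concave.
By B.1 it is enough to show
\begin{equation}\label{need.eq}
g_{k+1}(k+1)-2g_{k+1}(k)+g_{k+1}(k-1)\leq0 .
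\end{equation}

Let $\rho=b_k/b_{k+1}$ and $X\sim\Bin(k-1,\rho)$.
For $0\leq j<k$, the chord slope
$$
\eta(j)=\{g_k(k)-g_k(j)\}/(k-j)
$$
is nonnegative and nonincreasing in $j$.
From (\ref{g.eq}) and $(k-j)\binom kj=k\binom{k-1}j$, we have
\begin{eqnarray*}
\phi(x_k)-g_{k+1}(k-1)&=&\E[(k-X)\,\eta(X)],\\
\phi(x_k)-g_{k+1}(k)&=&k(1-\rho)\,\E\,\eta(X).
\end{eqnarray*}
Both $k-X$ and $\eta(X)$ are nonincreasing in $X$, so the first right side is at least $\{k-(k-1)\rho\}\,\E\,\eta(X)$.
The left side of (\ref{need.eq}) is therefore at most
$$
\phi(x_{k+1})-\phi(x_k)-\{(k+1)\rho-k\}\,\E\,\eta(X).
$$
Here $(k+1)\rho-k=b_k(x_{k+1}-x_k)\geq0$.
The bound on $g_k(k-1)$ gives
$$
\E\,\eta(X)\geq\eta(k-1)\geq\phi(x_k)-\phi(x_k-1/b_k).
$$
So the left side of (\ref{need.eq}) is at most
$$
\phi(x_{k+1})-\phi(x_k)-(x_{k+1}-x_k)\;\frac{\phi(x_k)-\phi(x_k-1/b_k)}{1/b_k}\,,
$$
which is at most zero by concavity of $\phi$.
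This proves Lemma~\ref{g.lem}.

\medskip
\noindent{\bf Proof of Theorem~\ref{common.thm}.}
Lemma~\ref{g.lem} with $b_k=\Psi(t_k)$, together with B.1, gives (\ref{common.eq}).

For the converse, suppose $\Psi(s)/s<\Psi(\alpha)/\alpha$ for some $0<s<\alpha<1$.
By right continuity we may take $s=k\alpha/n$ for integers $1\leq k<n$.
With the linear critical values this says $x_k>x_n$.
Let $\phi(x)=\min(x,x_n)$.
Under the all-or-none law at level $\alpha$, we have $M=x_n$ with probability $b_n$ and $M=0$ otherwise.
So $\E\,\phi(M)=n$.

Under independence, $M^*=\sum_i\one\{p^*_i\leq t_{R^*_i}\}/\Psi(t_{R^*_i})$, where $R_i^*$ is the count with $p^*_i$ replaced by zero.
Each term has mean one because $R_i^*$ is independent of $p_i^*$, so $\E M^*=n$.
Also $\Pr[R^*=k]\geq b_k^k(1-b_n)^{n-k}>0$.
Hence $\E\,\phi(M^*)<n$, and (\ref{common.eq}) fails.

\medskip
\noindent{\bf Proof of Corollary~\ref{borel.cor}.}
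Apply the step-up rule to $1-p$ with critical values
$$
t'_k=1-t_{n+1-k}=\{1-\alpha(n+1)/n\}+k\alpha/n,\qquad1\leq k\leq n.
$$
The term in braces is positive, so $t'_k/k$ is decreasing.
The resulting count is $n-D$ almost surely.
The statistic of Theorem~\ref{common.thm} is then
$$
\frac{n-D}{1-\alpha(D+1)/n}=n-Z .
$$
The choice $\phi(x)=-h(n-x)$ proves the first claim.

For the limit, $|Z|$ is bounded by a constant multiple of $D+1$ for large $n$.
So $Z$ is uniformly integrable and converges in distribution to $(1-\alpha)D_\infty-\alpha$.
Likewise $Z^*$ converges in distribution to $(1-\alpha)D^*_\infty-\alpha$.
Apply the first claim to $h(z)=(z-c)_+$ and use Fatou's lemma on the independent side.
After rescaling, this gives $\E(D_\infty-c)_+\geq\E(D^*_\infty-c)_+$ for all real $c$.
Every nondecreasing convex function on the nonnegative integers is a constant plus a nonnegative combination of these functions, so the second claim follows.

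\section*{Appendix D: Details of Section~\ref{fdp.section}}

Here $I$ is the set of true nulls and $V_k=|S_k|$.
On functions of $j=|S|$, the operator $T_k$ is binomial thinning with probability $t_k/t_{k+1}$.

\medskip
\noindent{\bf Proof of Theorem~\ref{fdp.thm}.}
Put $m=n-n_0$ and extend $\phi$ by the constant $\phi(1)$ to $[1,\infty)$.
Let $g_1,\ldots,g_{n_0}$ be the functions of Lemma~\ref{g.lem} for $b_l=m+l$.
In the Dirac-uniform model, $R=m+K$, where $K$ is the step-up count of the null p-values with critical values $t_{m+1},\ldots,t_n$.
These critical values are proportional to $b_l$, and $\FDP^\circ=K/(m+K)=x_K$.
So B.1 gives
\begin{equation}\label{du.eq}
\E\,\phi(\FDP^\circ)=\E\,g_{n_0}\big(\Bin(n_0,\alpha)\big).
\end{equation}

Define $f_0\equiv\phi(0)$ and, for $1\leq k\leq n$,
$$
f_k(j)=\begin{cases} g_{k-m}(j) & \mbox{if } j<k-m,\\ \phi(j/k) & \mbox{if } j\geq k-m.\end{cases}
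$$
By Lemma~\ref{g.lem}, $f_k(j)\leq\phi(j/k)$ for all $j$.
When $l=k-m\geq1$, the two lines of the definition agree at $j=l$, and
$$
f_k(l-1)+f_k(l+1)\leq\phi\Big(\frac{l-1}k\Big)+\phi\Big(\frac{l+1}k\Big)\leq2f_k(l).
$$
Thus every $f_k$ is nondecreasing and concave.

We next check $T_kf_k\leq f_{k+1}$.
This is clear for $k=0$, so let $k\geq1$.
If $j\geq k+1-m$, Jensen's inequality gives
$$
T_kf_k(j)\leq\E\,\phi\left(\frac{\Bin(j,\,k/(k+1))}{k}\right)\leq\phi\Big(\frac j{k+1}\Big)=f_{k+1}(j).
$$
If $1\leq j\leq k-m$, there is equality by (\ref{g.eq}).
If $j=0$, both sides equal $\phi(0)$.

A monotone rule rejects $\tau$ hypotheses, of which at most $m$ are non-null.
So $V_\tau\geq\tau-m$ and $\phi(\FDP)=f_\tau(V_\tau)$.
Theorem~\ref{stop.thm} gives $\E\,\phi(\FDP)\leq\E f_n(\Bin(n_0,\alpha))$.
Since $f_n=g_{n_0}$ on $\{0,\ldots,n_0\}$, this bound is (\ref{du.eq}), and (\ref{fdp.eq}) follows.

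For the converse, fix $0<y_1<y_2<1$ and a rational $\pi_0\in(y_2,1)$.
Put $\lambda_j=y_j/\pi_0$ and $\alpha=(\lambda_1+\lambda_2)/2$.
Let $n_0=\pi_0n$ and set the non-null p-values to zero.
A fair coin selects $\lambda\in\{\lambda_1,\lambda_2\}$.
Given $\lambda$, each null p-value is independently uniform on $(0,\alpha)$ with probability $\lambda$, and uniform on $(\alpha,1)$ otherwise.
The null marginals are uniform, and (\ref{latent.eq}) holds with $W=-\lambda$.

We have $\alpha(1-\pi_0)\leq t_R\leq\alpha$.
As $n\to\infty$ with $\pi_0n$ an integer, the Glivenko-Cantelli theorem, applied given $\lambda$, shows
$$
\FDP=\pi_0\,\alpha\,\frac{V_R/n_0}{t_R}\;\longrightarrow\;\pi_0\lambda
$$
in probability.
In the same way $\FDP^\circ\to\pi_0\alpha=(y_1+y_2)/2$.
So (\ref{fdp.eq}) implies $\{\phi(y_1)+\phi(y_2)\}/2\leq\phi\{(y_1+y_2)/2\}$.
A continuous function with this property is concave.

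\medskip
\noindent{\bf Proof of Theorem~\ref{fdr.thm}.}
Use Lemma~\ref{g.lem} with $b_k=t_k$ and $\phi(x)=\one\{x>0\}$, and put $g_0\equiv0$.
By B.1, $T_kg_k\leq g_{k+1}$.
For $k\geq1$, the function $g_k$ is concave with $g_k(0)=0$ and $g_k(k)=1$.
Hence $g_k(j)\geq j/k$ for $0\leq j\leq k$.
Since $V_\tau\leq\tau$, Theorem~\ref{stop.thm} gives
$$
{\rm FDR}\;\leq\;\E\,g_\tau(V_\tau)\;\leq\;\E\,g_n\big(\Bin(n_0,t_n)\big).
$$
By B.1, the last expression is the probability that the step-up count of $n_0$ independent uniforms is positive.
This is the right side of (\ref{fdr.eq}).
When the nulls are independent and the other p-values equal one, the step-up rule has $\FDP=\one\{R\geq1\}$, so it attains the bound.

\end{document}
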